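# THE BOOTSTRAP IN TOTAL VARIATION FOR HUBER AND QUANTILE REGRESSION WITH ARBITRARY DESIGN AND INCREASING DIMENSION

Claude

*Autonomous unpublished manuscript*

Huber's estimate with fixed scale, regression quantiles and related monotone M-estimates are studied in a linear model with $p$ parameters and $n$ i.i.d. errors. The design is only required to have full rank. Under boundedness, local positivity and moment conditions on the error density, the estimate is, up to logarithmic factors, no more sensitive to the shape of this density than a sample of size $p$. For densities with $s$ derivatives and regular, exponentially small tails, it follows that a smoothed residual bootstrap estimates the joint distribution of all coefficients consistently in total variation if $p\le n^{s/(s+1)}/(\log n)^C$. In the worst case over designs, no method can improve its rate, or this range of dimensions, by more than logarithmic factors.

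*Key words and phrases.* M-estimators, regression quantiles, bootstrap, total variation, leverage points, dimension asymptotics.

## 1. Introduction

The usual justification of the bootstrap is indirect. One finds an approximation to the distribution of an estimate and checks that the same approximation holds for the resampled estimate. The bootstrap then inherits all conditions needed for the approximation. This is unsatisfactory, because resampling is most useful when no approximation is available. In this article the two distributions are compared directly, for the standard estimates of robust regression.

We consider the model

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i'$ are the rows of a nonrandom $n\times p$ matrix $X$ of rank $p$ and the errors are i.i.d. with density $f$. For a convex function $\rho$ with derivative $\psi$, the M-estimate $\hat\beta$ minimizes

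$$\sum_{i=1}^n\rho(Y_i-X_i'\vartheta),\qquad\vartheta\in\mathbb R^p.\tag{1.2}$$

The main examples are Huber's function $\psi(x)=\max(-a,\min(x,a))$ and the quantile function $\psi(x)=\tau-1(x<0)$, $0<\tau<1$.

For least squares, Bickel and Freedman (1983) showed that the residual bootstrap needs no condition on the design. It is consistent for contrasts if $p/n\to0$ and for the whole vector if $p^2/n\to0$. Their proof uses linearity. For nonlinear estimates, the theory begun by Huber (1973) rests on expansions, and these require conditions on the design; see Portnoy (1985) and He and Shao (2000). Let $\kappa$ be the largest diagonal element of the hat matrix. Shorack (1982) proved consistency of the bootstrap for contrasts if $\kappa p^2\to0$. For $\psi$ with three bounded derivatives, Mammen (1989) replaced this by

$$\kappa n^{1/3}(\log n)^{2/3}\to0.\tag{1.3}$$

He obtained consistency for the whole vector, in a Mallows distance, if also $p^2/n\to0$. He observed that under these conditions the bootstrap can work although bias or leverage points spoil the usual normal approximation. This leads to two questions. Is any condition on the design needed? And up to which dimension can the whole distribution of $\hat\beta$ be estimated?

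The later work known to us leaves these questions open. Resampling for quantile and Huber regression with increasing dimension has been justified under regularity conditions on the covariates [Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019), Chen and Zhou (2020)]. For generalized linear models with regular designs, Choudhury and Das (2026) obtain bootstrap approximations over convex sets for $p=o(n^{2/5})$ and over balls for $p=o(n^{1/2})$. If $p$ is proportional to $n$, single coordinates can still be asymptotically normal for suitable designs [Lei, Bickel and El Karoui (2018)], but the ordinary bootstrap fails [El Karoui and Purdom (2018)].

We answer both questions for monotone $\psi$ which are constant outside a bounded interval and are either Lipschitz or of quantile type. Theorem 1 says that, for every design, a change of size $\delta$ in the centered error density changes the distribution of $\hat\beta-\beta$ in total variation by at most $C\sqrt p\,(\log n)^2\delta$. The distribution of the data may change by order $\sqrt n\,\delta$. The gain from $\sqrt n$ to $\sqrt p$ is what the bootstrap needs. If $f$ has $s$ derivatives and regular, exponentially small tails, a smoothed residual bootstrap has total variation error at most

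$$\sqrt p\,\big\{(p/n)^{s/2}+n^{-s/(2s+1)}\big\},\tag{1.4}$$

up to logarithmic factors (Theorem 2). In the worst case over designs this is the minimax rate, again up to logarithmic factors (Theorem 3). The critical dimension is therefore $n^{s/(s+1)}$.

For $s=2$ this is $n^{2/3}$, the order of dimension at which (1.3) gives single contrasts in balanced designs. For smoother densities the exponent approaches 1. Observations may have leverage one, the bias may diverge, and contrasts need not be consistent or asymptotically normal.

The proof starts from the exact density of $\hat\beta$, an approach which Mammen (1989), following Portnoy (1985), mentions as an alternative to expansions. For regression quantiles this density is due to Koenker and Bassett (1978); see Portnoy (2012) for an application in fixed dimension and Skovgaard (1990) for smooth criteria. The smoothed bootstrap for $L_1$ regression with fixed $p$ was studied by De Angelis, Hall and Young (1993).

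## 2. Results

Throughout, $n\ge3$ and $1\le p\le n$. We use the following condition on $\psi$.

(2.1) The function $\psi$ is nondecreasing, $x\psi(x)>0$ for $x\ne0$, and for some $a>0$ it is constant on $(-\infty,-a]$ and on $[a,\infty)$. Either $\psi$ is Lipschitz (the *Lipschitz case*), or it is constant on $(-\infty,0)$ and on $(0,\infty)$ (the *quantile case*). We put $\rho(x)=\int_0^x\psi$.

The minimizers of (1.2) form a nonempty compact convex set. If there are several, $\hat\beta$ is the one which maximizes $U'\vartheta$, where $U$ is uniform on the unit ball and independent of the data. This point is almost surely unique. The distribution of $\hat\beta-\beta$ does not depend on $\beta$ and is denoted by $P_{X,f}$.

(2.2) Put $J=[-a-2,a+2]$. For $M\ge1$, let $\mathscr F_0(M)$ be the class of densities $f$ with $\int\psi f=0$, $f\le M$, $f\ge1/M$ on $J$ and $\int|x|^{1+1/M}f(x)\,dx\le M$.

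We write $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and

$$d(f,g)=\|\sqrt f-\sqrt g\|_2+\sup_J|f-g|.$$

**THEOREM 1.** *Assume (2.1). There is a constant $C$, depending only on $\psi$ and $M$, such that for all designs $X$ of rank $p$ and all $f,g\in\mathscr F_0(M)$,*

$$d_{TV}(P_{X,f},P_{X,g})\le C\sqrt p\,(\log n)^2\,d(f,g).\tag{2.3}$$

*In the quantile case $(\log n)^2$ can be replaced by $(\log n)^{1/2}$.*

The factor $\sqrt p$ is needed, since for $X=(I_p,0)'$ the vector $\hat\beta-\beta$ is a sample of size $p$ from $f$.

Given a density estimate $\hat f$, draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\hat f$ and compute $\hat\beta^*$ from $Y_i^*=X_i'\hat\beta+\varepsilon_i^*$. The conditional distribution of $\hat\beta^*-\hat\beta$ is $P_{X,\hat f}$. Theorem 1 thus reduces the bootstrap problem to the estimation of a one-dimensional density. For this we assume smoothness.

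(2.4) For an integer $s\ge1$, let $\mathscr F_s(M)$ consist of the $s$ times continuously differentiable $f\in\mathscr F_0(M)$ with $\int e^{|x|/M}f(x)\,dx\le M$ and $|f^{(k)}(x)|\le M(1+|x|)^Mf(x)$ for all $x$ and $1\le k\le s$.

For large $M$ this class contains the centered translate of any given normal density, logistic density or finite normal mixture. Symmetry is not required.

We now define $\hat f$. Put $\tilde X_i=(1,X_i')'$. Choose disjoint index sets $I,S_0,\dots,S_{s-1}$, depending only on $X$, such that for all $j$, with $\Sigma_j=\sum_{l\in S_j}\tilde X_l\tilde X_l'$,

$$|I|\ge n/C_2,\qquad\sum_{i\in I}\tilde X_i\tilde X_i'\preceq C_2\Sigma_j,\qquad\max_{i\in I}\tilde X_i'\Sigma_j^+\tilde X_i\le C_2\,p/n.\tag{2.5}$$

Here $\preceq$ is the semidefinite order, $\Sigma_j^+$ is the Moore–Penrose inverse, and $C_2$ depends only on $s$. We show in Section 3 that such sets exist for every design if $p\le n^{s/(s+1)}$ and $n$ is large. Let

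$$\hat Y_{ij}=\tilde X_i'\Sigma_j^+\sum_{l\in S_j}\tilde X_lY_l$$

be the least squares prediction of $Y_i$ from $S_j$. Let $K$ be an infinitely differentiable kernel supported by $[-1,1]$, with $\int K=1$ and $\int x^kK(x)\,dx=0$ for $1\le k<s$. Put

$$b=\max\{(p/n)^{1/2},\,n^{-1/(2s+1)}\},$$

$$\tilde f(x)=\frac1{|I|}\sum_{i\in I}\sum_{k=0}^{s-1}\frac1{k!\,b^{k+1}}K^{(k)}\Big(\frac{Y_i-\hat Y_{i0}-x}{b}\Big)\prod_{j=1}^k(\hat Y_{i0}-\hat Y_{ij}).\tag{2.6}$$

The term $k=0$ is a kernel estimate based on prediction residuals. The other terms correct for the error of the predictions. They use the device of a Taylor expansion with independent subsamples, as in Koltchinskii and Li (2023).

Let $\bar f$ be the density proportional to $\max(\tilde f(x),0)\,1(|x|\le(\log n)^2)$, and let $\hat f$ be a translate of $\bar f$ with $\int\psi\hat f=0$. If the construction cannot be carried out, let $\hat f$ be any fixed density.

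**THEOREM 2.** *Assume (2.1). There is a constant $C$, depending only on $\psi,s,M$ and $K$, such that for all designs $X$ of rank $p$, all $\beta$ and all $f\in\mathscr F_s(M)$, with probability at least $1-1/n$,*

$$d_{TV}(P_{X,\hat f},P_{X,f})\le\epsilon_n:=C(\log n)^C\sqrt p\,b^s.\tag{2.7}$$

*In particular, $\epsilon_n\to0$ if $p\le n^{s/(s+1)}/(\log n)^{C'}$ for a sufficiently large constant $C'$.*

Because the bound is in total variation, it applies to every function of $\hat\beta-\beta$.

**COROLLARY.** *Under the assumptions of Theorem 2, let $R:\mathbb R^p\to\mathbb R$ be a nonrandom measurable function, and let $\hat q$ be the $(1-\alpha)$-quantile of the bootstrap distribution of $R(\hat\beta^*-\hat\beta)$. Then*

$$P\big(R(\hat\beta-\beta)\le\hat q\big)\ge1-\alpha-\epsilon_n-1/n.$$

*If $R(\hat\beta-\beta)$ has a continuous distribution function, this probability is also at most $1-\alpha+\epsilon_n+1/n$.*

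This covers intervals for contrasts, ellipsoids, and simultaneous bands for arbitrarily many contrasts. The next theorem gives the limits of all methods.

**THEOREM 3.** *Assume (2.1), fix $s\ge1$ and let $M$ be large enough. Put*

$$b_*=\max\{(p/(n\log n))^{1/2},\,n^{-1/(2s+1)}\}.$$

*There is $c>0$ such that for all large $n$ and all $1\le p\le n$ there is a design $X$ of rank $p$ with*

$$\inf_{\hat P}\ \sup_{\beta,\ f\in\mathscr F_s(M)}P\Big(d_{TV}(\hat P,P_{X,f})\ge c\min\{1,\sqrt p\,b_*^s\}\Big)\ge\frac14.\tag{2.8}$$

*The infimum is over all estimates based on $Y_1,\dots,Y_n$. In particular, no estimate is consistent uniformly in $X$, $\beta$ and $f\in\mathscr F_s(M)$ if $p\ge(n\log n)^{s/(s+1)}$.*

These results do not contain Theorem 5 of Mammen (1989), which treats the unsmoothed bootstrap and allows errors without a density, redescending $\psi$ and an estimated scale. We make no claim for those cases. The constancy of $\psi$ outside a bounded interval is used to control the tails of $f$, where the relative error of a density estimate is large.

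## 3. Proofs

Constants $C,c>0$ depend only on $\psi,M,s$ and $K$, and may change from line to line. Without loss of generality $|\psi|\le1$. Put $c_1=\min(|\psi(-a)|,\psi(a))$, so that $c_1(|x|-a)\le\rho(x)\le|x|$. Let $\nu_t$ be the distribution of $\psi(\varepsilon_1-t)$.

For $|t|\le1$ the function $\psi(x)-\psi(x-t)$ has constant sign, vanishes outside $J$ and has integral $t(\psi(a)-\psi(-a))$. Together with monotonicity this gives, for $f\in\mathscr F_0(M)$ and a constant $c_2>0$,

$$t\,E\psi(\varepsilon_1-t)\le-c_2\min(t^2,|t|),\qquad t\in\mathbb R.\tag{3.1}$$

**PROOF OF THEOREM 1.** We work with a slightly perturbed estimate. Put $\zeta=\eta U$, where $\eta>0$ is so small that $\eta\|\vartheta\|\le(c_1/2n)\sum_i|X_i'\vartheta|$ for all $\vartheta$. Let $w$ be the density of $\zeta$. Let $\theta$ minimize

$$\sum_i\rho(\varepsilon_i-X_i'\vartheta)-\zeta'\vartheta,$$

and put $\mu_i=X_i'\theta$. The minimizer is almost surely unique by Lemma 1. Comparison with $\vartheta=0$ gives

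$$\sum_i|\mu_i|\le C\Big(n+\sum_i|\varepsilon_i|\Big),\qquad E|\zeta'\theta|\le C.\tag{3.2}$$

Comparison with $\vartheta=\hat\beta-\beta$ shows that $U'\theta\ge U'(\hat\beta-\beta)$ and that, as $\eta\to0$, every limit point of $\theta$ minimizes the unperturbed criterion. Hence $\theta\to\hat\beta-\beta$ almost surely. Total variation is lower semicontinuous under weak convergence, so it suffices to prove (2.3) for $\theta$, with a constant free of $\eta$.

We will prove the following bound for the Fisher information in $\theta$. If $f\in\mathscr F_0(M)$ and

$$\int\gamma f=\int\gamma\psi f=0,\qquad\int\gamma^2f\le1,\qquad\sup_J|\gamma|\le1,\tag{3.3}$$

then

$$\mathscr I:=E\Big[E\Big(\sum_i\gamma(\varepsilon_i)\,\Big|\,\theta\Big)^2\Big]\le Cp(\log n)^4,\tag{3.4}$$

and in the quantile case $\mathscr I\le Cp\log n$.

To see that this is enough, put $f_t=(1-t)f+tg\in\mathscr F_0(M)$ and $\gamma_t=(g-f)/f_t$ for $0<t<1$, with $0/0=0$. Since $\int(g-f)^2/(f+g)\le2\|\sqrt f-\sqrt g\|_2^2$, the function $\gamma_t$ satisfies (3.3) for $f_t$ after division by $Cd(f,g)/\sqrt{t(1-t)}$. For each Borel set $B$,

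$$\Big|\frac d{dt}P_{f_t}(\theta\in B)\Big|=\Big|E_{f_t}1(\theta\in B)\sum_i\gamma_t(\varepsilon_i)\Big|\le\frac{C\sqrt p\,(\log n)^2d(f,g)}{\sqrt{t(1-t)}}.$$

Integration over $t$ gives (2.3), and the quantile case follows in the same way. The proof of (3.4) has five steps.

**1. STEP: THE EXACT DISTRIBUTION.** Let $\Gamma=\{(r,y):\psi(r-)\le y\le\psi(r+)\}$ be the completed graph of $\psi$, and put $r_i=\varepsilon_i-\mu_i$. A point $\theta$ is a minimizer if and only if there is a vector $y$ with

$$(r_i,y_i)\in\Gamma\ \text{ for all }i,\qquad X'y=-\zeta.\tag{3.5}$$

As in Minty (1962), we parametrize $\Gamma$ by $u=r+y$. The functions $r(u)$ and $y(u)$ are nondecreasing and Lipschitz. They define measures $dr=\dot r(u)\,du$ and $dy=\dot y(u)\,du$ on $\Gamma$, where a dot denotes a derivative. The measure $dy$ is carried by $\{|r|\le a\}$. For an index set $h$, let $X_h$ be the matrix with rows $X_i'$, $i\in h$.

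**LEMMA 1.** *The solution $(\theta,y)$ of (3.5) is almost surely unique. On an extended probability space there is a random set $h$ of $p$ indices such that $(h,\theta,(r_i,y_i)_{i\le n})$ has the distribution*

$$(\det X_h)^2\,w(-X'y)\,d\theta\prod_{i\notin h}f(\mu_i+r_i)\,dr_i\prod_{i\in h}f(\mu_i+r_i)\,dy_i.\tag{3.6}$$

PROOF. The minimal value of the perturbed criterion is convex in $\varepsilon$, with subgradient $y$, and concave in $\zeta$, with supergradient $-\theta$. Convex functions are differentiable almost everywhere, so uniqueness follows from Fubini's theorem.

The solutions of (3.5) are the preimages of $(\varepsilon,\zeta)$ under the Lipschitz map

$$(\theta,u)\mapsto\big(X\theta+r(u),\,-X'y(u)\big)$$

of $\mathbb R^{p+n}$ into itself, where $r$ and $y$ act coordinatewise. Its absolute Jacobian is

$$\sum_{|h|=p}(\det X_h)^2\prod_{i\in h}\dot y(u_i)\prod_{i\notin h}\dot r(u_i).$$

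Indeed, if all $\dot r(u_i)>0$ it equals $\prod_i\dot r(u_i)\cdot\det\sum_i(\dot y(u_i)/\dot r(u_i))X_iX_i'$, and the Cauchy–Binet formula applies. The general case follows because the identity is polynomial in the derivatives.

By the area formula [Evans and Gariepy (1992), Section 3.3], the density of $(\theta,u)$ is this Jacobian times $w(-X'y)\prod_if(\mu_i+r_i)$. Given $(\theta,u)$, choose $h$ with probability proportional to its term in the sum. □

In (3.6) the variables $y_i$, $i\notin h$, interact only through $w(-X'y)$. For fixed $\theta$ and $h$, let $P^\circ$ and $E^\circ$ refer to the model in which they are independent with distributions $\nu_{\mu_i}$. The next lemma transfers very small probabilities from this model to the true one. The counting argument is of the kind used for sample compression [Floyd and Warmuth (1995)].

**LEMMA 2.** *There is a constant $C_1$ with the following property. If $\Xi$ is a function of $\theta$, $h$ and $(y_i)_{i\notin h}$ with values in $[0,1]$, and $E^\circ\Xi\le n^{-C_1p}$ for all $\theta$ and $h$, then $E\Xi\le Cn^{-4}$.*

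PROOF. By (3.2), $P(\max_i|\mu_i|>n^5)\le Cn^{-4}$. On the complement we use (3.6), with $f\le M$ for $i\in h$. The integral of $w(-X'y)$ over $(y_i)_{i\in h}$ is at most $1/|\det X_h|$. The set $\{\theta:\|X_h\theta\|_\infty\le n^5\}$ has volume $(2n^5)^p/|\det X_h|$. The determinants cancel, and there are at most $n^p$ sets $h$. Hence $E\Xi\le Cn^{-4}+(2Mn^6)^pn^{-C_1p}$. □

**2. STEP: THE SIZE OF THE FITTED VALUES.** Put $N=\sum_i\min(\mu_i^2,1)$.

**LEMMA 3.** *For every $i$ and every measurable $k\ge0$,*

$$E\,k(\varepsilon_i)1(|\mu_i|>1)\le M\,Ek(\varepsilon_i)\,P(|\mu_i|>1).\tag{3.7}$$

*Furthermore,*

$$EN\le Cp\log n.\tag{3.8}$$

PROOF. For (3.7) we may assume $X_i\ne0$. The function

$$\Phi(t)=\min\Big\{\sum_{j\ne i}\rho(\varepsilon_j-X_j'\vartheta)-\zeta'\vartheta:\ X_i'\vartheta=t\Big\}$$

is finite, convex and independent of $\varepsilon_i$. Almost surely $\mu_i$ is the unique minimizer of $\Phi(t)+\rho(\varepsilon_i-t)$. Let $B$ be the event that the right derivative of $\Phi$ at 1 is less than $\psi(a)$. Then

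$$B\cap\{\varepsilon_i>a+1\}\subset\{\mu_i>1\}\subset B.$$

Since $P(\varepsilon_i>a+1)\ge1/M$, independence gives

$$E\,k(\varepsilon_i)1(\mu_i>1)\le Ek(\varepsilon_i)\,P(B)\le M\,Ek(\varepsilon_i)\,P(\mu_i>1).$$

The event $\{\mu_i<-1\}$ is treated in the same way.

For (3.8) we use the identity $\sum_i\mu_iy_i=-\zeta'\theta$. Fix $T\ge2a+2$, and put

$$I_T=\{i\notin h:|\mu_i|\le T\},\qquad N_T=\sum_{i\in I_T}\min(\mu_i^2,|\mu_i|).$$

Then $\sum_{I_T}\mu_i^2\le TN_T$. By (3.1) and Hoeffding's inequality, for $x>0$,

$$P^\circ\Big(\sum_{I_T}\mu_iy_i>-\frac{c_2N_T}2+x\Big)\le\exp\Big(-\frac{(c_2N_T/2+x)^2}{2TN_T}\Big)\le e^{-c_2x/T}.$$

Both $N_T$ and $|\sum_{I_T}\mu_iy_i|$ are at most $nT$. Lemma 2 therefore yields

$$E\sum_{I_T}\mu_iy_i\le-\frac{c_2}2EN_T+C_T\,p\log n,$$

where $C_T$ may depend on $T$. The indices $i\in h$ with $|\mu_i|\le T$ contribute at most $Tp$ to $\sum_i\mu_iy_i$.

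Now let $|\mu_i|>T$. If $|\varepsilon_i|\le|\mu_i|/2$, then $|r_i|>a$ and $r_i$ has the sign of $-\mu_i$, so that $\mu_iy_i\le-c_1$. Otherwise $\mu_iy_i\le2|\varepsilon_i|$ and $|\varepsilon_i|>T/2$. In both cases

$$\mu_iy_i\le-c_1+3|\varepsilon_i|\,1(|\varepsilon_i|>T/2).$$

We add these bounds and use (3.2), (3.7) and $N\le N_T+p+\#\{i:|\mu_i|>T\}$. With $c_3=\min(c_1,c_2/2)$ this gives

$$c_3EN\le C_T\,p\log n+3M\,E\big[|\varepsilon_1|1(|\varepsilon_1|>T/2)\big]\,EN.$$

By the moment condition in (2.2), a choice of $T$ depending only on $\psi$ and $M$ makes the last term at most $c_3EN/2$. □

**3. STEP: PROOF OF (3.4) IN THE QUANTILE CASE.** The following preparations apply to both cases. Let $\mathscr D$ be the $\sigma$-field generated by $\theta,h,y$ and $(r_i)_{i\in h}$. Put $\bar\gamma_i=E(\gamma(\varepsilon_i)\mid\mathscr D)$. By (3.6) the errors are conditionally independent given $\mathscr D$. Hence

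$$E\bar\gamma_i\bar\gamma_j=E\gamma(\varepsilon_i)\gamma(\varepsilon_j)=0,\qquad i\ne j.\tag{3.9}$$

Put $G=\{i\notin h:|\mu_i|\le1\}$. If $i\in h$ and $|\mu_i|\le1$, then $\varepsilon_i\in J$. So Jensen's inequality and Lemma 3 give

$$E\sum_{i\notin G}\bar\gamma_i^2\le p+E\sum_i\gamma(\varepsilon_i)^21(|\mu_i|>1)\le Cp\log n.\tag{3.10}$$

For $i\in G$ we have $\bar\gamma_i=\bar\gamma(\mu_i,y_i)$, where $\bar\gamma(t,y)=E(\gamma(\varepsilon_1)\mid\psi(\varepsilon_1-t)=y)$. For $|t|\le1$,

$$|\bar\gamma(t,y)|\le C,\qquad\int\bar\gamma(t,y)\,\nu_t(dy)=0,\qquad\Big|\int y\,\bar\gamma(t,y)\,\nu_t(dy)\Big|\le C|t|.\tag{3.11}$$

For the first bound, note that the two extreme values of $y$ have probability at least $1/M$ each, and that all other values imply $\varepsilon_1\in J$. The last integral equals $\int(\psi(x-t)-\psi(x))\gamma(x)f(x)\,dx$ by (3.3), and $|\gamma f|\le M$ on $J$.

In the quantile case $\nu_t$ consists of two fixed atoms, each of mass at least $1/M$. Then (3.11) implies $|\bar\gamma(t,y)|\le C|t|$. By (3.8)–(3.10),

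$$\mathscr I\le E\Big(\sum_i\bar\gamma_i\Big)^2=\sum_iE\bar\gamma_i^2\le Cp\log n.$$

This finishes the quantile case.

**4. STEP: A GAUSSIAN SUBSAMPLE.** From now on $\psi$ is Lipschitz. Here $\mathscr D$ may contain information of order $n$, and we have to average over the $y_i$ as well. They are tied together by $X'y=-\zeta$. We will select a subsample whose scores are almost Gaussian and let it absorb changes in the other scores. The selection is a splitting in the sense of Nummelin (1978).

Since $\psi$ is Lipschitz and $f\ge1/M$ on $J$, there is $c_4>0$ such that $\nu_t(dy)\ge c_4\,dy$ on $[-c_1/2,c_1/2]$ for all $|t|\le1$. Put $L=7\sqrt{\log n}$, $\sigma=c_1/(2L)$ and

$$\nu^*(dy)=\tfrac12c_4\,e^{-y^2/2\sigma^2}\,1(|y|\le\sigma L)\,dy.$$

The total mass $q$ of $\nu^*$ satisfies $c/\sqrt{\log n}\le q\le1/2$. Moreover,

$$\pi(t,y):=\frac{d\nu^*}{d\nu_t}(y)\le\tfrac12e^{-y^2/2\sigma^2}.$$

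Given $\mathscr D$, put each $i\in G$ independently into a set $A$ with probability $\pi(\mu_i,y_i)$. Write $Z=(y_i/\sigma)_{i\in A}$ and $\Omega_0=\{\|Z\|_\infty\le L/2\}$. Then

$$P(\Omega_0^c)\le ne^{-L^2/8}\le n^{-5}.\tag{3.12}$$

Put $\tilde\gamma(t,y)=\bar\gamma(t,y)/(1-\pi(t,y))$. Define $\tilde\gamma_i=0$ for $i\in A$, $\tilde\gamma_i=\tilde\gamma(\mu_i,y_i)$ for $i\in G\setminus A$, and $\tilde\gamma_i=\bar\gamma_i$ for $i\notin G$. Given $\mathscr D$, these variables are independent with means $\bar\gamma_i$. So (3.9) also holds for the $\tilde\gamma_i$. In addition, (3.11) holds with $\tilde\gamma$ and $\nu_t-\nu^*$ in place of $\bar\gamma$ and $\nu_t$.

Under $P^\circ$, the set $A$ contains each element of $G$ independently with probability $q$. We need to know that such a subsample represents all but a few rows of the design, with a failure probability small enough for Lemma 2. The proof of the next lemma uses a minimax argument from factorization theory [Maurey (1974)]. For related results on row sampling see Cohen et al. (2015).

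**LEMMA 4.** *Let $x_i$, $i\in G$, be at most $n$ vectors in $\mathbb R^p$. Let $A$ contain each $i\in G$ independently with probability $q$, and put $\Sigma_A=\sum_{i\in A}x_ix_i'$. For every $B\ge1$, with probability at least $1-n^{-Bp}$ there is $G_0\subset G$ with*

$$|G\setminus G_0|\le C_B\,q^{-1}p\log n,\qquad\sum_{i\in G_0}x_ix_i'\preceq C_0\,q^{-1}\Sigma_A.$$

*Here $C_B$ depends only on $B$, and $C_0$ is an absolute constant.*

PROOF. Each set $H=\{i\in G:(x_i'\lambda)^2>t\}$, with $\lambda\in\mathbb R^p$ and $t\ge0$, is cut out by a union of two half-spaces. By Sauer's lemma there are at most $(n+1)^{2p+2}$ such sets. Chernoff's bound gives $P(|H\cap A|<q|H|/2)\le e^{-q|H|/8}$. Let $m$ be the integer part of a sufficiently large multiple of $q^{-1}p\log n$. We may assume $m<|G|$. With probability at least $1-n^{-Bp}$, all these sets with $|H|>m$ satisfy $|H\cap A|\ge q|H|/2$. We work on this event.

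Let $T(\lambda)$ consist of the $m$ indices with the largest $|x_i'\lambda|$, ties being broken by the index. If $H\not\subset T(\lambda)$, then $|H|>m$. Integration over $t$ therefore gives

$$\sum_{i\notin T(\lambda)}(x_i'\lambda)^2\le\frac2q\,\lambda'\Sigma_A\lambda\qquad\text{for all }\lambda.\tag{3.13}$$

Let $Q\succeq0$ have trace 1 and take $\lambda\sim N(0,Q)$. Put $d_i=1$ if $P(i\in T(\lambda))\le1/2$, and $d_i=0$ otherwise. Then $\sum_i(1-d_i)\le2m$. The square of a standard normal variable has integral at least some absolute $c_0>0$ over every event of probability at least $1/2$. Taking expectations in (3.13), we get

$$\operatorname{tr}Q\Big(\sum_id_ix_ix_i'-\frac2{c_0q}\Sigma_A\Big)\le0.$$

The left side is affine in each of $Q$ and $d$. By the minimax theorem, a single $d\in[0,1]^G$ with $\sum_i(1-d_i)\le2m$ satisfies this inequality for all $Q$. Take $G_0=\{i:d_i\ge1/2\}$ and $C_0=4/c_0$. Then $|G\setminus G_0|\le4m$. □

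We apply this with $x_i=X_i$. Let $D$ be a largest subset of $G\setminus A$ with

$$\sum_{i\in D}X_iX_i'\preceq C_0\,q^{-1}\Sigma_A,\qquad X_i'\Sigma_A^+X_i\le(c_1/16)^2\ \text{ for }i\in D,$$

chosen as a function of $(G,A)$. A set $G_0$ as in Lemma 4 has $\sum_{G_0}X_i'\Sigma_A^+X_i\le C_0p/q$, so at most $Cp/q$ of its elements violate the second condition. Lemma 2 applies also to events involving $A$, by taking for $\Xi$ their conditional probability given $\mathscr D$. Hence

$$E|G\setminus(A\cup D)|\le Cp(\log n)^{3/2}.$$

With (3.10) and (3.11) it follows that

$$E\sum_{i\notin D}\tilde\gamma_i^2\le Cp(\log n)^{3/2}.\tag{3.14}$$

For $i\in D$ put $z_i=\sigma^{-1}X_A\Sigma_A^+X_i\in\mathbb R^A$. Let $\Pi=X_A\Sigma_A^+X_A'$, an orthogonal projection of rank at most $p$. By the definition of $D$, each $X_i$ with $i\in D$ lies in the range of $\Sigma_A$, and

$$\sigma X_A'z_i=X_i,\qquad\|z_i\|\le L/8,\qquad\sum_{i\in D}z_iz_i'\preceq\Lambda\Pi,\tag{3.15}$$

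where $1\le\Lambda:=C_0/(q\sigma^2)\le C(\log n)^{3/2}$.

Under $P^\circ$ and given $A$, the vector $Z$ is standard normal, conditioned on a cube of probability at least $1/2$. Thus $E^\circ\exp(\|\Pi Z\|^2/4)\le2^{1+p/2}$. Since always $\|\Pi Z\|^2\le nL^2$, Markov's inequality and Lemma 2 give

$$E\|\Pi Z\|^2\le Cp\log n.\tag{3.16}$$

**5. STEP: PROOF OF (3.4) IN THE LIPSCHITZ CASE.** Put $V=Z+\sum_{i\in D}z_iy_i$. By (3.15),

$$X'y=\sigma X_A'V+\sum_{i\notin A\cup D}X_iy_i.$$

Let $\mathscr H$ be generated by $\theta,h,(r_i)_{i\in h},A,V$ and $(y_i)_{i\notin A\cup D}$. Then $w(-X'y)$ is $\mathscr H$-measurable. In (3.6), the selection of $A$ replaces $\nu_{\mu_i}$ by $\nu^*$ for $i\in A$ and by $\nu_{\mu_i}-\nu^*$ for $i\in G\setminus A$. For fixed $(y_i)_{i\in D}$, the passage from $Z$ to $V$ is a translation. So the conditional distribution of $(y_i)_{i\in D}$ given $\mathscr H$ is proportional to

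$$\exp\Big(-\frac12\Big\|V-\sum_Dz_iy_i\Big\|^2\Big)\,1\Big(\Big\|V-\sum_Dz_iy_i\Big\|_\infty\le L\Big)\prod_{i\in D}(\nu_{\mu_i}-\nu^*)(dy_i).\tag{3.17}$$

Let $\mathscr H_i$ be generated by $\mathscr H$ and $(y_j)_{j\in D\setminus\{i\}}$, and put $\xi_i=E(\tilde\gamma_i\mid\mathscr H_i)$. Then $E(\xi_i\mid\theta)=E(\gamma(\varepsilon_i)\mid\theta)$, and $\xi_i=\tilde\gamma_i$ if $i\notin D$. For $i\ne j$ the variable $\tilde\gamma_i$ is $\mathscr H_j$-measurable, because it vanishes if $i\in A$. Therefore $E\tilde\gamma_i\xi_j=E\tilde\gamma_i\tilde\gamma_j=0$, and

$$E\xi_i\xi_j=-E(\tilde\gamma_i-\xi_i)\xi_j=-E\operatorname{Cov}(\tilde\gamma_i,\xi_j\mid\mathscr H_i).$$

The conditional covariance vanishes unless both $i$ and $j$ belong to $D$. Consequently

$$\mathscr I\le E\Big(\sum_i\xi_i\Big)^2=E\sum_{i\notin D}\tilde\gamma_i^2+EW,\tag{3.18}$$

where

$$W=\sum_{i\in D}\xi_i^2-\sum_{i,j\in D,\ i\ne j}\operatorname{Cov}(\tilde\gamma_i,\xi_j\mid\mathscr H_i).$$

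Always $|W|\le Cn^2$. By (3.12) it suffices to bound $W$ on $\Omega_0$.

For $i\in D$ and $v\in\mathbb R$, let $m_i(v)$ be the mean of $\tilde\gamma(\mu_i,y)$ under the probability measure proportional to

$$\exp\big(vy-\|z_i\|^2y^2/2\big)\,(\nu_{\mu_i}-\nu^*)(dy).\tag{3.19}$$

Its derivative $\dot m_i(v)$ is the covariance of $\tilde\gamma(\mu_i,y)$ and $y$. Since $\tilde\gamma$ and $y$ are bounded, $m_i$ and $\dot m_i$ are bounded Lipschitz functions of the pair $(v,\|z_i\|^2)$, with constants at most $C$. At $(0,0)$ their values are $0$ and $O(|\mu_i|)$, by (3.11). Put

$$v_i=z_i'\Big(V-\sum_{l\in D\setminus\{i\}}z_ly_l\Big)=z_i'Z+\|z_i\|^2y_i.$$

Using $\min(1,\|z_i\|^4)\le\|z_i\|^2$ and (3.15), we obtain

$$\begin{aligned}W_0:=\sum_{i\in D}\big(m_i(v_i)^2+\dot m_i(v_i)^2\big)&\le C\sum_{i\in D}\big(\mu_i^2+(z_i'Z)^2+\|z_i\|^2\big)\\&\le C\big(N+\Lambda\|\Pi Z\|^2+\Lambda p\big).\end{aligned}$$

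Hence $EW_0\le C\Lambda p\log n$ by (3.8) and (3.16).

For $i,j\in D$ consider the event

$$\Big\|V-\sum_{l\in D\setminus\{i,j\}}z_ly_l\Big\|_\infty\le\frac{3L}4.$$

It belongs to both $\mathscr H_i$ and $\mathscr H_j$, and by (3.15) it holds on $\Omega_0$. On this event the indicator in (3.17) equals 1 for all $y_i,y_j\in[-1,1]$. So the conditional distribution of $y_i$ given $\mathscr H_i$ is (3.19) with $v=v_i$, and $\xi_i=m_i(v_i)$, $\xi_j=m_j(v_j)$. For $j\ne i$ and given $\mathscr H_i$, the variable $v_j$ is an affine function of $y_i$ with slope $-z_i'z_j$. Since $\dot m_j$ is Lipschitz, a Taylor expansion gives

$$-\operatorname{Cov}(\tilde\gamma_i,\xi_j\mid\mathscr H_i)\le z_i'z_j\,\dot m_i(v_i)\,\dot m_j(v_j)+C(z_i'z_j)^2.$$

Summing and using (3.15), we find on $\Omega_0$ that

$$W\le W_0+\Big\|\sum_{i\in D}\dot m_i(v_i)z_i\Big\|^2+C\sum_{i,j\in D}(z_i'z_j)^2\le(1+\Lambda)W_0+C\Lambda^2p.$$

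Thus $EW\le C\Lambda^2p\log n\le Cp(\log n)^4$. Together with (3.14) and (3.18) this proves (3.4), and Theorem 1 follows. □

**PROOF OF THEOREM 2.** We may assume that $n$ is large and $p\le n^{s/(s+1)}$, since otherwise $\epsilon_n\ge1$ for a suitable $C$. Then $b\le n^{-1/(2s+2)}$.

We first show that sets satisfying (2.5) exist. Assign the indices independently and uniformly to $s+1$ sets $S_0,\dots,S_s$. With positive probability, $|S_s|\ge n/(2s+2)$ and the conclusion of Lemma 4 holds for the vectors $\tilde X_i$ and each of $S_0,\dots,S_{s-1}$, with $q=1/(s+1)$. Fix such an assignment. Remove from $S_s$ the $O(p\log n)=o(n)$ exceptional indices of Lemma 4. For each $j<s$, the sum of $\tilde X_i'\Sigma_j^+\tilde X_i$ over the remaining indices is at most $C_0(s+1)(p+1)$. If $C_2$ is large, at most $n/(8s+8)$ of them violate the last inequality in (2.5) for some $j$. The others form $I$.

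Write $x\lesssim y$ for $x\le C(\log n)^Cy$. "With high probability" means with probability at least $1-n^{-B}$, where $B$ can be made arbitrarily large by increasing the constants. Put $T=(\log n)^2$ and $e_i=\varepsilon_i-E\varepsilon_i$, and let $f_0$ be the density of $e_i$. By (2.4), the derivative of $\log f_0$ is $\lesssim1$ in absolute value on $[-T-1,T+1]$. Hence

$$|f_0^{(k)}(x+u)|\lesssim f_0(x),\qquad|x|\le T,\quad|u|\le\sqrt b,\quad0\le k\le s.\tag{3.20}$$

The vector $\tilde X_i$ contains a constant and, for $i\in I$, lies in the range of $\Sigma_j$. So the predictions are unbiased, and

$$\Delta_{ij}:=\hat Y_{ij}-EY_i=\tilde X_i'\Sigma_j^+\sum_{l\in S_j}\tilde X_le_l.$$

By (2.5) and Bernstein's inequality for subexponential variables, for fixed numbers $\lambda_i$ we have with high probability

$$\max_{i\in I,\ j<s}|\Delta_{ij}|\lesssim b,\qquad\Big|\sum_{i\in I}\lambda_i\Delta_{ij}\Big|\lesssim\Big(\sum_{i\in I}\lambda_i^2\Big)^{1/2}.\tag{3.21}$$

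Fix $|x|\le T$ and condition on the errors outside $I$, assuming the first bound in (3.21). Then (2.6) is an average of independent terms of size $\lesssim1/b$ and second moment $\lesssim f_0(x)/b$. By Bernstein's inequality, with high probability it differs from its conditional mean by

$$\lesssim\sqrt{f_0(x)/(nb)}+1/(nb).$$

With $f_b(x)=\int K(u)f_0(x+bu)\,du$, the conditional mean is

$$\frac1{|I|}\sum_{i\in I}\sum_{k=0}^{s-1}\frac{(-1)^k}{k!}f_b^{(k)}(x+\Delta_{i0})\prod_{j=1}^k(\Delta_{i0}-\Delta_{ij}).\tag{3.22}$$

We insert the identity

$$\prod_{j=1}^k(\Delta_{i0}-\Delta_{ij})=\Delta_{i0}^k-\sum_{j=1}^k\Delta_{ij}\,\Delta_{i0}^{k-j}\prod_{l=1}^{j-1}(\Delta_{i0}-\Delta_{il}).$$

Each term of the last sum contributes to (3.22) an expression $\sum_i\lambda_i\Delta_{ij}$, where the $\lambda_i$ are independent of the errors in $S_j$ and $|\lambda_i|\lesssim f_0(x)/n$ with high probability. By (3.21), applied conditionally, this contribution is $\lesssim f_0(x)/\sqrt n$ with high probability.

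The terms $\Delta_{i0}^k$ give the Taylor polynomial of $f_b$ about $x+\Delta_{i0}$, evaluated at $x$. By (3.20) it differs from $f_b(x)$ by $\lesssim b^sf_0(x)$. The moment conditions on $K$ give the same bound for $|f_b(x)-f_0(x)|$. Since $1/(nb)\le b^{2s}$ and $f_0\le M$, we conclude that with high probability

$$|\tilde f(x)-f_0(x)|\lesssim b^s\sqrt{f_0(x)}+b^{2s}.$$

The inequality $|\sqrt u-\sqrt v|\le\min(|u-v|/\sqrt v,\sqrt{|u-v|})$ now gives

$$\Big|\sqrt{\max(\tilde f(x),0)}-\sqrt{f_0(x)}\Big|\lesssim b^s.\tag{3.23}$$

With high probability this holds simultaneously on a grid of mesh $n^{-3}$ in $[-T,T]$. It then holds on the whole interval, because the derivatives of $\tilde f$ and $f_0$ are $\lesssim b^{-2}\le n$ there.

Since $P(|e_1|>T)\le Ce^{-T/M}$, it follows from (3.23) that the normalizing constant of $\bar f$ differs from 1 by $\lesssim b^s$, and that

$$\|\sqrt{\bar f}-\sqrt{f_0}\|_2+\|\bar f-f_0\|_1+\sup_{|x|\le T}|\bar f(x)-f_0(x)|\lesssim b^s.\tag{3.24}$$

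Write $\hat f=\bar f(\cdot-\hat t)$. Then $|E\psi(e_1+t)|\le\|\bar f-f_0\|_1$ at $t=\hat t$, and (3.1) implies $|\hat t-E\varepsilon_1|\lesssim b^s$. By (2.4), $f$ has Fisher information at most $C$ and a bounded derivative near $J$. Hence $d(f(\cdot-t),f)\le C|t|$ for $|t|\le1$, and so

$$d(\hat f,f)\lesssim b^s.$$

By (3.24) we also have $\hat f\le2M$, $\hat f\ge1/(2M)$ on $J$, and $\int x^2\hat f\le C+CT^2\|\bar f-f_0\|_1\le C$. So $f$ and $\hat f$ both belong to $\mathscr F_0(M')$ for a constant $M'$. Theorem 1 gives (2.7). □

**PROOF OF THE COROLLARY.** Let $H$ be the distribution function of $R(\hat\beta-\beta)$. On the event (2.7),

$$H(\hat q)\ge1-\alpha-\epsilon_n,\qquad H(\hat q-)\le1-\alpha+\epsilon_n.$$

If $1-\alpha-\epsilon_n>0$, the first inequality shows that $\hat q$ is at least the nonrandom $(1-\alpha-\epsilon_n)$-quantile of $H$. This gives the lower bound. If $H$ is continuous, then $H(R(\hat\beta-\beta))$ is uniformly distributed, and the second inequality gives the upper bound. □

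**PROOF OF THEOREM 3.** We use the inequality

$$d_{TV}(P^{\otimes k},Q^{\otimes k})\ge c\min\{1,\sqrt k\,d_{TV}(P,Q)\},$$

which holds with an absolute constant $c>0$ [Kontorovich (2024), Theorem 1, applied to the indicator of a set attaining $d_{TV}(P,Q)$]. Suppose that $k$ observations have the form $Y_i=\beta_i+\varepsilon_i$, with parameters that occur in no other observation. Then $\hat\beta_i-\beta_i=\varepsilon_i$ for these $i$, and therefore

$$d_{TV}(P_{X,f},P_{X,g})\ge c\min\{1,\sqrt k\,\|f-g\|_1\}.\tag{3.25}$$

Let $\varphi$ be the standard normal density and let $f_*=\varphi(\cdot-t_*)$ satisfy $\int\psi f_*=0$. We distinguish the two possible values of $b_*$.

*The case $b_*=n^{-1/(2s+1)}$.* Take $X=(I_p,0)'$ and $\beta=0$. Let $\chi\not\equiv0$ be a smooth function supported by $(0,1)$ with $\int\chi=0$. For $\ell=\lceil n^{1/(2s+1)}\rceil$ and $v\in\{0,1\}^\ell$ put

$$f_v(x)=f_*(x)+c_5\ell^{-s}\sum_{j=1}^\ell v_j\,\chi(\ell(x-a)-j+1).$$

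The perturbation is supported by $[a,a+1]$, where $\psi$ is constant. Hence $f_v\in\mathscr F_s(M)$ if $c_5$ is small and $M$ is large.

By the Varshamov–Gilbert bound there are at least $2^{\ell/8}$ vectors $v$ with pairwise Hamming distances at least $\ell/8$. The corresponding densities have $L_1$ distances at least $cc_5\ell^{-s}$. The Kullback–Leibler divergences between the distributions of the data are at most $Cc_5^2n\ell^{-2s}\le Cc_5^2\ell$. For small $c_5$, Fano's inequality [see Tsybakov (2009), Chapter 2] shows that every rule for identifying $v$ has maximal error probability at least $1/4$. Now (2.8) follows from (3.25) with $k=p$.

*The case $b_*>n^{-1/(2s+1)}$.* Here $p\ge2$. Take a one-way layout with $k=\lfloor p/2\rfloor$ groups of size one and $p-k$ further nonempty groups of size at most $m=\lceil2n/p\rceil$. Put $\omega=(6m\log n)^{1/2}$, $\delta=\omega^{-s}$ and

$$g_\pm(x)=\varphi(x)\,\frac{1\pm\delta\cos\omega x}{1\pm\delta e^{-\omega^2/2}}.$$

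Choose $t_\pm$ so that $f_\pm=g_\pm(\cdot-t_\pm)$ satisfies $\int\psi f_\pm=0$. The functions $\psi(\cdot+t)\varphi$ have uniformly bounded variation. Integration by parts therefore gives

$$\sup_t\Big|\int\psi(x+t)(g_\pm-\varphi)(x)\,dx\Big|\le C\delta/\omega.$$

By (3.1) for $f_*$, it follows that $|t_\pm-t_*|\le C\delta/\omega$. Since $\delta\omega^s=1$, we have $|g_\pm^{(j)}(x)|\le C(1+|x|)^sg_\pm(x)$ for $j\le s$. Thus $f_\pm\in\mathscr F_s(M)$ for large $M$, and for large $n$,

$$\|f_+-f_-\|_1\ge\|g_+-g_-\|_1-C\delta/\omega\ge c\delta.$$

By (3.25), $d_{TV}(P_{X,f_+},P_{X,f_-})\ge c\min\{1,\sqrt p\,b_*^s\}$.

It remains to show that $f_+$ and $f_-$ cannot be told apart. Consider a group of size $l\le m$, and let $(u_1,\dots,u_l)$ be the deviations of its observations from their mean. Their density under $f_\pm$, relative to their distribution under standard normal errors, is

$$(1\pm\delta e^{-\omega^2/2})^{-l}\,E\prod_{j=1}^l\big(1\pm\delta\cos(\omega u_j+\phi)\big),\qquad\phi\sim N(0,\omega^2/l).$$

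The first factor is $1+O(n^{-3})$. The density of $\phi$ modulo $2\pi$ is

$$\frac1{2\pi}\Big(1+2\sum_{j\ge1}e^{-j^2\omega^2/2l}\cos jx\Big)=\frac{1+O(n^{-3})}{2\pi}.$$

For uniform $\phi$ the two expectations agree, as is seen by replacing $\phi$ by $\phi+\pi$. Since the integrands are positive, the two densities have ratio $1+O(n^{-3})$. So the joint distributions of the deviations in all groups are at total variation distance $O(n^{-2})$.

Finally, give $\beta$ the prior $N(0,\lambda I_p)$. As $\lambda\to\infty$, under either error density, the joint distribution of the group means and the deviations approaches in total variation the product of $N(0,\lambda I_p)$ and the distribution of the deviations. For large $n$ and $\lambda$, the two marginal distributions of the data are therefore at distance at most $1/2$. Every test between $f_+$ and $f_-$ then has error probability at least $1/4$ for one of the two densities and some $\beta$. Since $P_{X,f_\pm}$ does not depend on $\beta$, this proves (2.8). □
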